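# Coordination in Multi-sensor Remote State Estimation: A Threshold Proof and a Corrected Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the one-stage game of Ding, Li, Dey and Shi, in which $N$ energy-limited sensors share a channel with a strictly concave, decreasing error function. For a common normalized budget $1/d$, their main theorem asserts that an explicit correlation policy is a correlated equilibrium (CE), and that every sensor prefers it to the Nash equilibrium (NE). We prove the first assertion in its original generality, against a larger class of deviations, by a short threshold argument. The second assertion is false: in a three-sensor example, every sensor loses. We prove that it holds for two sensors. When all lowest power levels are zero, we show that the CE favoring the selected sensor beats the NE on every admissible channel if and only if $d\ge N(1-1/N)^{N-1}$. With zero lowest levels, a different mediator benefits all sensors for arbitrary binding budgets.

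## 1. Introduction

In many cyber-physical systems, battery-powered sensors report to a remote estimator over one wireless channel. A sensor that raises its power protects its own packet, but it also drains its battery and disturbs the other sensors. Power selection is therefore naturally modeled as a game.

Li et al. (2014) studied the NE of such a game. Ding et al. (2017) added energy budgets and brought in the CE of Aumann (1974). In their policy, a random signal selects one sensor, and each sensor's behavior depends on whether it was selected. Their main result, Theorem 4.6, makes two assertions for equal normalized budgets:

- **(E)** The policy is a CE at the parameters given by their formula (21).
- **(S)** Every sensor does strictly better at this CE than at the NE.

A signalling mechanism of this type was studied earlier for slotted ALOHA by Altman et al. (2006). General theories of constrained CE were developed by Bernasconi et al. (2023), who also treat deviations with Lagrange multipliers, and by Boufous et al. (2023). Rudov et al. (2026) improve mixed equilibria of generic unconstrained games by perturbing the joint distribution, an idea we also use in Theorem 4.7. We know of no other proof or correction of the theorem of Ding et al.

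The theorem cannot be proved as printed, because (S) is false. The contributions of this paper are as follows.

- We prove (E) in full, along with uniqueness of the NE. Both follow from one chain of inequalities, which is the argument of Neyman and Pearson (1933) with energy in place of the size of a test.
- We give a counterexample to (S). We then prove (S) for two sensors, and under a sharp condition on $N$ and $d$ when the lowest power levels are zero. The tool is the classical sign-change argument; see Karlin and Novikoff (1963).
- For possibly unequal budgets, we construct another CE. It benefits every sensor if, for example, all lowest power levels are zero.

Section 2 recalls the system, and Section 3 defines the game. Section 4 contains the results and Section 5 gives exact numerical values. Section 6 concludes. Two elementary properties of the utility are proved in the Appendix.

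*Notations:* The all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$, and $\mathbf 1_j$ is the $j$th unit vector. For a vector $z$, we write $|z|$ for the sum of its entries and $z_{-i}$ for its entries other than $z_i$. The unit mass at $z$ is $\delta_z$, the Bernoulli law with mean $p$ is $\mathrm{Ber}(p)$, and $\mathbb 1(\cdot)$ is an indicator.

## 2. Problem Setup

The model in this section is that of Ding et al. (2017).

### 2.1 Local Kalman Filter

Each of $N\ge2$ sensors observes its own process
$$x_i(k+1)=A_ix_i(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k),$$
with independent white Gaussian noises of covariances $Q_i\ge0$ and $R_i>0$. It runs a Kalman filter in steady state. With $H_i(P)=A_iPA_i'+Q_i$, the filter's error covariance satisfies
$$\overline P_i=\Pi_i-\Pi_iC_i'(C_i\Pi_iC_i'+R_i)^{-1}C_i\Pi_i,\qquad \Pi_i=H_i(\overline P_i).$$
We assume that the Kalman gain is nonzero, as Ding et al. do implicitly; otherwise the packets are worthless. Then $\Pi_i\ge\overline P_i$ and $\Pi_i\ne\overline P_i$.

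### 2.2 Communication Model

Sensor $i$ picks its power $a_i$ from a finite set with least element $\underline e_i\ge0$ and greatest element $\overline e_i>\underline e_i$. Its signal-to-interference-and-noise ratio (SINR) is
$$\gamma_i=\frac{Lh_ia_i}{\sigma^2+\sum_{j\ne i}h_ja_j},\qquad L,\sigma^2>0,\quad 0<h_i<1.$$
Its packet is lost with probability $f(\gamma_i)$. The function $f$ is strictly decreasing and strictly concave on an interval containing all attainable SINRs. We call any such channel *admissible*.

### 2.3 Remote State Estimation

Suppose that the last $\tau_i$ packets of sensor $i$ were lost. The remote error covariance becomes $\overline P_i$ if the current packet arrives, and $H_i^{\tau_i+1}(\overline P_i)$ otherwise. Its expected trace is
$$\operatorname{Tr}\overline P_i+f(\gamma_i)\operatorname{Tr}\big[H_i^{\tau_i+1}(\overline P_i)-\overline P_i\big].\tag{1}$$
Since $H_i$ is monotone, $H_i^{\tau_i+1}(\overline P_i)\ge\Pi_i$. Hence the coefficient of $f(\gamma_i)$ is positive.

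### 2.4 Problem of Interest

Each sensor minimizes the expectation of (1) subject to $\mathbb E a_i\le e_i^{\max}$, where $\underline e_i<e_i^{\max}<\overline e_i$. We ask whether coordination is self-enforcing and whether it helps every sensor.

## 3. Multi-sensor Transmission Game

### 3.1 Game theoretic framework

*Players:* The players are the sensors $1,\dots,N$.

*Actions:* We rescale powers and budgets by setting
$$z_i=\frac{a_i-\underline e_i}{\overline e_i-\underline e_i}\in[0,1],\qquad p_i=\frac{e_i^{\max}-\underline e_i}{\overline e_i-\underline e_i}\in(0,1).$$
A random action $Z_i$ is *feasible* if $\mathbb EZ_i\le p_i$. The hypothesis $d_{m_i}=d$ of Ding et al. says that every $p_i$ equals $p=1/d$.

*Utility:* Positive affine changes of utility affect neither equilibria nor comparisons. By (1), we may therefore take
$$u_i(z)=g(\gamma_i(z)),\qquad g=1-f.$$
Let $D_i(z)=u_i(1,z_{-i})-u_i(0,z_{-i})$ be the benefit of full power. It does not depend on $z_i$. The Appendix proves the following properties.

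- **(P1)** $u_i(z)\le u_i(0,z_{-i})+z_iD_i(z)$, with equality exactly when $z_i\in\{0,1\}$.
- **(P2)** $D_i$ is positive and strictly decreasing in each $z_j$, $j\ne i$.

### 3.2 Equilibrium and Coordination

A mediator sends each sensor a message $M_i$ that includes a recommended action $Z_i$. A *deviation* of sensor $i$ is a random action $Y$ generated from $M_i$ and private randomness. It may use any of the sensor's power levels.

**Definition 3.1.** The scheme is a *CE* if, for every $i$, the action $Z_i$ is feasible and
$$\mathbb Eu_i(Y,Z_{-i})\le\mathbb Eu_i(Z)$$
for every feasible deviation $Y$. An *NE* is a CE in which $M_i=Z_i$ and the $Z_i$ are independent.

For $M_i=Z_i$, this is the constrained CE of Bernasconi et al. (2023). Richer messages only make the requirement stronger.

## 4. Main Results

### 4.1 Without Energy Constraints

The utility $u_i$ is strictly increasing in $z_i$. Without budgets, the deviation $Y=1$ is therefore profitable unless $Z_i=1$ almost surely. Thus $Z=\mathbf 1$ is the only NE and the only CE, as in Theorems 4.1 and 4.2 of Ding et al.

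### 4.2 With Energy Constraints

A sensor with a budget should spend it where full power is worth most.

**Lemma 4.1.** Let $Z_i\sim\mathrm{Ber}(p_i)$ and $W=\mathbb E[D_i(Z)\mid M_i]$. Suppose there is a constant $\lambda>0$ such that $Z_i=1$ whenever $W>\lambda$, and $Z_i=0$ whenever $W<\lambda$. Then no feasible deviation $Y$ of sensor $i$ is profitable. Moreover, $Y$ loses strictly unless $Y\sim\mathrm{Ber}(p_i)$.

*Proof.* Given $M_i$, the action $Z_i$ is known and $Y$ is independent of $Z_{-i}$. Also $(Y-Z_i)(W-\lambda)\le0$, because $0\le Y\le1$. Hence, by (P1),
$$\mathbb Eu_i(Y,Z_{-i})-\mathbb Eu_i(Z)\;\le\;\mathbb E[(Y-Z_i)W]\;\le\;\lambda(\mathbb EY-p_i)\;\le\;0.$$
Equality requires $Y\in\{0,1\}$ almost surely and $\mathbb EY=p_i$. ∎

**Theorem 4.2.** The constrained game has exactly one NE, namely the product law $\nu=\prod_i\mathrm{Ber}(p_i)$.

*Proof.* Under independent play, $W$ is a positive constant, whatever strategies the others use. By Lemma 4.1 with $\lambda=W$, the unique best response is $\mathrm{Ber}(p_i)$. ∎

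**Definition 4.3** (policy of Ding et al.). Let $X$ be uniform on $\{1,\dots,N\}$. Given $X$, the $Z_i$ are independent, with $Z_i\sim\mathrm{Ber}(\alpha_i)$ if $X=i$ and $Z_i\sim\mathrm{Ber}(\beta_i)$ otherwise.

As in Ding et al., a sensor's strategy uses $X$ only through the event $X=i$. We accordingly set $M_i=(\mathbb 1(X=i),Z_i)$. The deviations they consider are feasible changes of the pair $(\alpha_i,\beta_i)$. Ours include these, and may also use intermediate powers and react to $Z_i$.

Let all $p_i$ equal $p$. The pairs $(\alpha,\beta)\in[0,1]^2$ that exhaust the budget form the segment $\alpha+(N-1)\beta=Np$, which has $(p,p)$ in its interior. Its endpoints are given by
$$\beta=\max\Big(0,\frac{Np-1}{N-1}\Big)\quad(\alpha>\beta),\qquad\quad \beta=\min\Big(1,\frac{Np}{N-1}\Big)\quad(\alpha<\beta).\tag{2}$$
This is formula (21) of Ding et al. We call these the *first* and *second* endpoints.

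**Theorem 4.4** (assertion (E)). Let $p_i=p$ for all $i$, and let all sensors use one pair $(\alpha,\beta)$ with $\alpha\neq\beta$. The policy is a CE if and only if this pair is one of the endpoints (2).

*Proof.* Given $\mathbb 1(X=i)$, the action $Z_i$ is independent of $Z_{-i}$. So $W$ takes one value $w>0$ if $X=i$ and another value $w'>0$ if $X\ne i$. In the first case, all rivals play $\mathrm{Ber}(\beta)$ independently. In the second, one randomly chosen rival plays $\mathrm{Ber}(\alpha)$ instead. By (P2), $w-w'$ has the sign of $\alpha-\beta$. Thus the larger value of $W$ goes with the larger probability of full power.

At an endpoint, either the larger probability is $1$ or the smaller is $0$. Lemma 4.1 applies with $\lambda=\min(w,w')$ in the former case and with $\lambda=\max(w,w')$ in the latter.

Conversely, a sensor using $(\alpha_i,\beta_i)$ earns a constant plus $[\alpha_iw+(N-1)\beta_iw']/N$. At any other feasible pair with $\alpha\ne\beta$, it gains by spending unused energy or by moving energy to the case with the larger $W$. ∎

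*Remark 1.* The original argument rests on three derivative computations, a linear program over the power levels for the NE, and an expansion of the deviation payoffs for the CE. Lemma 4.1 handles both equilibria at once and needs no differentiability.

### 4.3 Comparison between the CE and the NE

Ding et al. infer (S) from the fact that a sensor loses by switching to the pair $(p,p)$. For $N\ge3$, this switch need not yield the NE payoff, because the rivals remain correlated with one another. The gap cannot be closed. Write
$$G_i=\mathbb Eu_i(Z)-\mathbb E_\nu u_i$$
for the gain of sensor $i$ over the NE.

**Proposition 4.5** (failure of (S)). Let $N=3$, $L=\sigma^2=1$, $h_i=1/2$, and $f(\gamma)=1-\gamma^2$ on $[0,1]$. Give each sensor the power levels $\{0,2\}$ and the budget $p=9/10$. Then every sensor has $G_i<0$ at both endpoints (2). Moreover, no CE of the form in Definition 4.3, even with unequal pairs, has $G_i>0$ for all $i$.

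*Proof.* An active sensor has utility $1/|z|^2$, and a silent one has utility $0$. Therefore
$$u_1(z)=z_1-\tfrac34z_1(z_2+z_3)+\tfrac{11}{18}z_1z_2z_3 .$$
At an equilibrium all budgets are exhausted, since $D_j>0$. With $t_j=\alpha_j-\beta_j$, we thus have $\mathbb E[Z_j\mid X]=p+t_j(\mathbb 1(X=j)-\tfrac13)$. It follows that
$$\mathbb EZ_jZ_l=p^2-\tfrac19t_jt_l\quad(j\ne l),\qquad \mathbb EZ_1Z_2Z_3=p^3-\tfrac p9\sum_{j<l}t_jt_l+\tfrac2{27}t_1t_2t_3 .$$
Substituting $p=0.9$ and $\tfrac23t_1=\alpha_1-p$ gives
$$324\,G_1=7.2\,(t_1t_2+t_1t_3)-22\,(1.8-\alpha_1)\,t_2t_3 .$$
Label the sensors so that $t_2t_3$ is the largest of the three pairwise products. It is nonnegative, since the three products cannot all be negative. As $\alpha_1\le1$,
$$324\,G_1\le(14.4-17.6)\,t_2t_3\le0.$$
At either endpoint, $t_1=t_2=t_3\neq0$. The last inequality is then strict, and it applies to every sensor. ∎

We now determine what remains true of (S). Fix an endpoint (2). Let $\mu_n$ be the probability, under the policy, of any one binary profile with $n$ ones. Under the NE, this probability is $\nu_n=p^n(1-p)^{N-n}$. The relevant condition is
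$$\mu_1\ge\nu_1.\tag{3}$$
It says that coordination does not reduce a sensor's chance of being alone at full power.

**Theorem 4.6** (corrected form of (S)). Let $p_i=p=1/d$ for all $i$, and fix an endpoint (2).

(a) If (3) holds, and either $\underline e_i=0$ or $N=2$, then $G_i>0$.

(b) For $N=2$, condition (3) always holds. For any $N$, at the first endpoint, it is equivalent to $d\ge d_N:=N(1-1/N)^{N-1}$.

(c) If (3) fails, there is an admissible game with the same $N$ and $d$, and all $\underline e_i=0$, in which every $G_i<0$.

(d) For every $N\ge3$ and $d>1$, there is an admissible game with $\underline e_1>0$ in which $G_1<0$.

*Proof.* Since $\alpha\ne\beta$, the arithmetic-geometric mean (AM-GM) inequality gives
$$\mu_N=\alpha\beta^{N-1}<p^N=\nu_N.\tag{4}$$

(a) On binary profiles, $u_i(z)=u_i(0,z_{-i})+z_iD_i(z)$. The first term has the same mean under both laws: it is constant if $\underline e_i=0$, and it depends on a single $\mathrm{Ber}(p)$ variable if $N=2$.

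Let $\overline D_n$ be the mean of $D_i$ when a uniformly chosen set of $n-1$ rivals uses full power and the rest use their lowest levels. Adding one more random rival to the set shows, by (P2), that $\overline D_n$ strictly decreases in $n$. With $b_n=\binom{N-1}{n-1}(\mu_n-\nu_n)$, we have
$$G_i=\sum_{n=1}^Nb_n\overline D_n,\qquad\sum_{n=1}^Nb_n=p-p=0 .$$

Let $m$ be the largest index with $b_m\ge0$. By (3) and (4), $1\le m<N$. We claim that $b_n\ge0$ for $1\le n\le m$, which is clear if $m\le2$. If $m\ge3$, then $\mu_m>0$ and $\mu_1>0$ force $0<\beta<1$. So $b_n$ has the sign of
$$\frac{\mu_n-\nu_n}{\beta^n(1-\beta)^{N-n}}=\frac nN\,\frac\alpha\beta+\frac{N-n}N\,\frac{1-\alpha}{1-\beta}-\Big(\frac p\beta\Big)^n\Big(\frac{1-p}{1-\beta}\Big)^{N-n}.$$
This is an affine function of $n$ minus an exponential, so it is concave. It is nonnegative at $1$ and at $m$, which proves the claim.

Consequently, in
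$$G_i=\sum_{n=1}^Nb_n(\overline D_n-\overline D_m),$$
every term is nonnegative and the last is positive.

(b) For $N=2$, combine (4) with $\mu_1+\mu_2=p=\nu_1+\nu_2$. Now take the first endpoint and any $N$. If $d\ge N$, then $d>d_N$, $\beta=0$ and $\mu_1=p>\nu_1$. Otherwise $\alpha=1$ and $1-\beta=N(1-p)/(N-1)$. Then $\mu_1=(1-\beta)^{N-1}/N$, so $\mu_1/\nu_1=d/d_N$.

(c) Use the channel and power levels of Proposition 4.5 with $N$ sensors and budget $p$, but take $f(\gamma)=1-\gamma^r$ with $r>1$. An active sensor has utility $|z|^{-r}$. Hence $G_i\to\mu_1-\nu_1<0$ as $r\to\infty$.

(d) Use the game in (c) with $r=2$, but give sensor 1 the levels $\{2-\eta,2\}$, keeping $p_1=p$. Let $K$ be the number of its active rivals. As $\eta\downarrow0$, its utility tends to
$$(1+K)^{-2}=\int_0^1x^K\ln(1/x)\,dx .$$
For $0<x<1$, put $a=1-\alpha+\alpha x$ and $b=1-\beta+\beta x$. Then $a\ne b$, and AM-GM applied to $N-1\ge2$ factors gives
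$$\mathbb Ex^K=\frac{b+(N-1)a}{N}\,b^{N-2}<(1-p+px)^{N-1}=\mathbb E_\nu x^K .$$
(This is a special case of an inequality of Hoeffding (1956).) Integrating shows that $G_1<0$ for small $\eta$. ∎

A different mediator removes the restriction (3) and allows unequal budgets. It moves probability from the two profiles $\mathbf 0$ and $\mathbf 1$ to those with exactly one sensor at full power.

**Theorem 4.7.** Let $p_1,\dots,p_N\in(0,1)$ and $0<\varepsilon\le\min\{\nu(\mathbf 1),\nu(\mathbf 0)/(N-1)\}$. Draw $Z$ from
$$\nu+\varepsilon\Big(\sum_{j=1}^N\delta_{\mathbf 1_j}-\delta_{\mathbf 1}-(N-1)\delta_{\mathbf 0}\Big)\tag{5}$$
and send $M_i=Z_i$ privately. This is a CE. Moreover, $G_i>0$ provided that
$$\gamma_i(\mathbf 1_j)<\gamma_i(\mathbf 1)\quad\text{for all }j\ne i.\tag{6}$$
Condition (6) holds if $\underline e_i=0$, if $N=2$, or if the ratio $\underline e_j/\overline e_j$ is the same for all sensors.

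*Proof.* Expression (5) is a probability law with the same marginals as $\nu$. Put $\lambda=\mathbb E_\nu D_i$. By (P2),
$$\mathbb E[Z_i(D_i-\lambda)]=\varepsilon\,[D_i(\mathbf 0)-D_i(\mathbf 1)]>0,$$
$$\mathbb E[(1-Z_i)(D_i-\lambda)]=\varepsilon\sum_{j\ne i}[D_i(\mathbf 1_j)-D_i(\mathbf 0)]<0 .$$
So $W>\lambda$ when $Z_i=1$ and $W<\lambda$ when $Z_i=0$, and Lemma 4.1 applies.

For the gain, we have
$$G_i/\varepsilon=[u_i(\mathbf 1_i)-u_i(\mathbf 1)]-\sum_{j\ne i}[u_i(\mathbf 0)-u_i(\mathbf 1_j)].$$
With $\rho_j=h_j(\overline e_j-\underline e_j)/(\sigma^2+\sum_{l\ne i}h_l\underline e_l)$, the definition of the SINR gives
$$\gamma_i(\mathbf 1_i)-\gamma_i(\mathbf 1)=\gamma_i(\mathbf 1)\sum_{j\ne i}\rho_j,\qquad\gamma_i(\mathbf 0)-\gamma_i(\mathbf 1_j)=\gamma_i(\mathbf 1_j)\rho_j .$$
Let $s>0$ be the chord slope of $g$ on $[\gamma_i(\mathbf 1),\gamma_i(\mathbf 1_i)]$. By (6) and $\gamma_i(\mathbf 0)<\gamma_i(\mathbf 1_i)$, passing to $[\gamma_i(\mathbf 1_j),\gamma_i(\mathbf 0)]$ moves both endpoints left. By convexity, the increment of $g$ on the latter interval is at most $s$ times its length. Therefore
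$$G_i/\varepsilon\ge s\sum_{j\ne i}\rho_j\,[\gamma_i(\mathbf 1)-\gamma_i(\mathbf 1_j)]>0 .$$

It remains to check (6) in the three cases. If $\underline e_i=0$, its left side vanishes. If $N=2$, both sides have the same interference and the right side has more power. If the ratios agree, then $\gamma_i(\mathbf 1_j)\le\gamma_i(\mathbf 0)<\gamma_i(\mathbf 1)$, since scaling all powers down by a common factor lowers the SINR. ∎

## 5. Examples

Table 1 lists each sensor's exact packet arrival probability on the three-sensor channel of Proposition 4.5. The last column uses the largest permitted $\varepsilon$.

*Table 1. Arrival probabilities (larger is better).*

| Budget | NE | First endpoint | Second endpoint | Mediator (5) |
|---|---|---|---|---|
| $p=1/2$ | $58/288$ | $74/288$ | $63/288$ | $74/288$ |
| $p=9/10$ | $2349/18000$ | $2345/18000$ | $2300/18000$ | $2357/18000$ |

For $N=3$, the threshold in Theorem 4.6(b) reads $p\le3/4$, and the two rows lie on opposite sides of it.

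The simulation of Ding et al. has $N=3$, $p=1/2$ and zero lowest levels. There the endpoints are $(1,1/4)$ and $(0,3/4)$, with $\mu_1=3/16$ and $\mu_1=1/8$ respectively, while $\nu_1=1/8$. Both satisfy (3), so (S) holds at these parameters for every admissible channel.

## 6. Conclusion

One threshold inequality yields the unique NE and the explicit CE of Ding et al. Their claim that this CE benefits every sensor is true for two sensors and false in general. With equal normalized budgets and zero lowest power levels, it holds for all admissible channels exactly when (3) does. The mediator (5) benefits every sensor satisfying (6), even when the budgets differ.

## References

Altman, E., Bonneau, N., and Debbah, M. (2006). Correlated equilibrium in access control for wireless communications. *Networking 2006*, LNCS 3976.

Aumann, R.J. (1974). Subjectivity and correlation in randomized strategies. *J. Math. Econom.*, 1, 67–96.

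Bernasconi, M., Castiglioni, M., Marchesi, A., Trovò, F., and Gatti, N. (2023). Constrained Phi-equilibria. arXiv:2301.13600.

Boufous, O., El-Azouzi, R., Touati, M., Altman, E., and Bouhtou, M. (2023). Constrained correlated equilibria. arXiv:2309.05218.

Ding, K., Li, Y., Dey, S., and Shi, L. (2017). Multi-sensor transmission management for remote state estimation under coordination. *IFAC-PapersOnLine*, 50(1), 3829–3834. Statements are cited from arXiv:1703.09124.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27, 713–721.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.*, 13(4).

Li, Y., Quevedo, D.E., Lau, V., and Shi, L. (2014). Multi-sensor transmission power scheduling for remote state estimation under SINR model. *Proc. 53rd IEEE Conference on Decision and Control*.

Neyman, J. and Pearson, E.S. (1933). On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A*, 231, 289–337.

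Rudov, K., Sandomirskiy, F., and Yariv, L. (2026). Extreme equilibria: the benefits of correlation. arXiv:2604.27258.

## Appendix A. Properties of the Utility Function

Properties (P1) and (P2) are versions of those that Ding et al. obtain by differentiation. We use only that $g=1-f$ is strictly increasing and strictly convex.

*Proof of (P1).* For fixed $z_{-i}$, the SINR $\gamma_i$ is a strictly increasing affine function of $z_i$. So $u_i$ is strictly convex in $z_i$, and it lies strictly below its chord between $0$ and $1$. ∎

*Proof of (P2).* Put $\theta=Lh_i/(\sigma^2+\sum_{j\ne i}h_ja_j)$. Then $D_i=g(\theta\overline e_i)-g(\theta\underline e_i)$ is the length of $[\theta\underline e_i,\theta\overline e_i]$ times the positive chord slope of $g$ on that interval. Raising $z_j$ lowers $\theta$. This strictly shortens the interval and moves neither endpoint to the right, so by convexity the slope does not increase. Hence $D_i$ strictly decreases. ∎
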